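\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tw}{\tilde w}
\newcommand{\tv}{\tilde v}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\textbf{Proving Stability of Operator-Learned Traffic Control\\ by Counting Vehicles}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Zhong and Yu (2024) stabilize congested Aw--Rascle--Zhang (ARZ) traffic
with a backstepping controller whose gain kernels come from a neural operator
(NO). Their main theorem states that exponential stability survives a small
kernel error. This paper gives a short elementary proof. In the linearized
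model, the backstepping integral is a multiple of the number of excess vehicles
upstream of a point. With this variable the closed loop reduces to one scalar
function, whose modulus is at most $\theta=2\lambda_2t_f\epsilon$ times its own
recent average. Here $\epsilon$ is the uniform gain error, $\lambda_2$ is the
upstream wave speed, and $t_f$ is the round-trip time of the waves. The squared
$L^2$ norm of the linearized state therefore decays at every rate $\eta>0$ with
$\theta\e^{\eta t_f/2}<1$, which includes every rate of the original theorem.
The argument uses no Lyapunov functional, no general theory of kernel
equations, and no derivatives of the kernel error. The original proof treats
only the linearization. An appendix extends the estimate to the nonlinear
model, for a $C^2$ speed--density relation, $C^1$ gains, and compatible initial
data that are small in $C^1$.
\end{abstract}

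\noindent\textbf{Keywords:} ARZ traffic model; Backstepping; Neural operators;
Exponential stability

\section{Introduction}

In congested traffic, speed disturbances travel upstream while vehicles travel
downstream, and the two motions sustain stop-and-go waves. Metering the outlet
of a road segment can remove these waves. When the feedback gains are learned
from data, one needs to know how large a gain error the loop tolerates. This
paper answers that question for the ARZ model with an elementary argument.

\subsection{Backstepping control of freeway traffic}

The ARZ model \citep{aw2000,zhang2002} is a pair of hyperbolic partial
differential equations (PDEs) for density and speed. \citet{yu2019} designed a
backstepping controller that brings its linearization to equilibrium in finite
time. The gains solve kernel equations on a triangle, whose general theory is
due to \citet{vazquez2011}. For quasilinear $2\times2$ systems with exact
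kernels, \citet{coron2013} proved local stability in $H^2$.

\subsection{Stability proofs for neural operator gains}

\citet{bhan2023} replaced backstepping kernels by the output of a DeepONet
\citep{lu2021}, and \citet{wang2023} treated $2\times2$ hyperbolic systems.
\citet{zzy2024} brought the method to the ARZ model. Their Theorem~1, which we
reprove, asserts local exponential stability with an $L^2$ estimate. Its proof
inserts the learned kernels into the backstepping transformation of the
linearized model. This creates four perturbation terms, two of which involve
derivatives of the kernel error. Each is then bounded against a weighted
Lyapunov functional.

The simplest earlier method known to us is the gain-only approach of
\citet{vk2024}, also used by \citet{zhang2026}. It keeps the exact kernels in
the transformation, so the error appears only at the boundary. It applies to
general $2\times2$ systems, but it relies on the existence and boundedness of
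direct and inverse kernels, and on a Lyapunov analysis.
Table~\ref{tab} compares the ingredients.

\begin{table}[htbp]
\centering
\caption{Ingredients of the stability proofs for linear models}\label{tab}
\small
\begin{tabular}{lccc}
\hline
\textbf{Reference} & \textbf{General kernel} & \textbf{Derivatives of} & \textbf{Lyapunov}\\
 & \textbf{theory} & \textbf{the kernel error} & \textbf{functional}\\
\hline
\citet{zzy2024} & yes & yes & yes\\
\citet{vk2024} & yes & no & yes\\
\citet{zhang2026} & yes & no & yes\\
Theorem~\ref{thm:lin} below & no & no & no\\
\hline
\end{tabular}
\end{table}

\subsection{Contributions}

\begin{itemize}
\item Theorem~\ref{thm:lin} proves the estimate of \citet{zzy2024} for the
linearized model, which is the setting of their proof. Conservation of vehicles
gives the transformation, a scalar ordinary differential equation inverts it,
and an averaging inequality gives the decay. No outside stability or kernel
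result is used.
\item The sufficient condition is the single inequality
$2\lambda_2t_f\epsilon<1$. Lemma~\ref{lem:rate} shows that no error level or
decay rate of the original theorem is lost.
\item The original theorem is worded for the nonlinear model, without a
specified neighborhood. Theorem~\ref{thm:nl} proves that statement with the
same rates, for a $C^2$ speed--density relation, $C^1$ gains, and compatible
data in a small $C^1$ ball.
\end{itemize}

Several ideas are borrowed. Transforming with the exact kernels is the idea of
\citet{vk2024}. Rewriting transport equations as a delay equation follows
\citet{karafyllis2014} and \citet{auriol2018}, and the weighted maximum that
ends the proof is a standard small-gain device. Cumulative vehicle counts are
classical in traffic theory \citep{newell1993}. To our recollection,
closed-form ARZ kernels appear for cascaded roads in \citet{espitia2022}, and we
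claim no priority for the formula in Lemma~\ref{lem:ker}. The contribution is
the short proof and explicit condition that these ideas yield together. The
simplification is specific to the ARZ model.

Section~\ref{sec:model} sets up the model and solves the kernel equations.
Section~\ref{sec:stab} states both theorems and proves the first.
Section~\ref{sec:ex} evaluates the condition on an example, and
Section~\ref{sec:con} concludes. Appendix~\ref{app} treats the nonlinear model.

\section{The ARZ Model and Its Boundary Controller}\label{sec:model}

On a road $[0,L]$, the density $\rho$, speed $v$ and flow $q=\rho v$ satisfy
\begin{gather}
\rho_t+(\rho v)_x=0,\qquad
(\partial_t+v\partial_x)\bigl(v-V(\rho)\bigr)=\frac{V(\rho)-v}{\tau},
\label{arz}\\
q(0,t)=q^\star,\qquad \rho^\star v(L,t)=q(L,t)+U(t).\label{arzbc}
\end{gather}
Here $V$ is the speed--density relation, $\tau>0$ is the relaxation time, and
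$U$ is the input. The equilibrium is $\rho^\star>0$, $v^\star=V(\rho^\star)$,
$q^\star=\rho^\star v^\star$, and bars denote deviations from it. It is assumed
to be congested:
\[
\lambda_1=v^\star>0,\qquad \lambda_2=-\rho^\star V'(\rho^\star)-v^\star>0 .
\]
We use the notation
\[
r=\frac{\lambda_2}{\lambda_1},\qquad
t_f=\frac{L}{\lambda_1}+\frac{L}{\lambda_2},\qquad
k=\frac{1}{\tau(\lambda_1+\lambda_2)},\qquad
g(x)=\e^{-x/(\tau\lambda_1)}\le1,
\]
and write $\norm{\cdot}_p$ for the norm of $L^p(0,L)$. The variables of
\citet{zzy2024} are
\begin{equation}\label{var}
\tv=\frac{q^\star}{\lambda_1+\lambda_2}\,\bar v,\qquad
g\tw=\bar q-\rho^\star\bar v+\tv .
\end{equation}
In these variables the boundary conditions \eqref{arzbc} are exactly
\begin{equation}\label{bc}
\tw(0,t)=-r\tv(0,t),\qquad \tv(L,t)=g(L)\tw(L,t)+U(t).
\end{equation}
In the linearized model, $\bar q=v^\star\bar\rho+\rho^\star\bar v$, so that
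$g\tw-\tv=v^\star\bar\rho$, and \eqref{arz} becomes
\begin{equation}\label{lin}
\tw_t+\lambda_1\tw_x=0,\qquad \tv_t-\lambda_2\tv_x=-g\tw/\tau .
\end{equation}

\subsection{Backstepping kernels in closed form}

The exact kernels are defined on $0\le\xi\le x\le L$ by
\begin{equation}\label{ker}
\begin{aligned}
\lambda_2K^w_x-\lambda_1K^w_\xi&=-g(\xi)K^v/\tau, &\qquad K^w(x,x)&=kg(x),\\
K^v_x+K^v_\xi&=0, & K^v(x,0)&=-K^w(x,0).
\end{aligned}
\end{equation}

\begin{remark}
Two points of notation in \citet{zzy2024} are adjusted here. Their first kernel
equation prints the coupling coefficient at $x$. It must be evaluated at $\xi$
to give their target system. They also use one letter $U$ for the inputs in
physical and transformed variables, which differ by the factor $\rho^\star$. We
normalize \eqref{arzbc} to agree with \eqref{bc}, for which their control law is
written.
\end{remark}

\begin{lemma}\label{lem:ker}
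The only $C^1$ solution of \eqref{ker} is $K^w(x,\xi)=kg(\xi)$,
$K^v(x,\xi)=-k$.
\end{lemma}

\begin{proof}
This pair is a solution because $\lambda_1g'=-g/\tau$. Let $(K^w,K^v)$ now be
the difference of two solutions, and put $\phi=K^w(\cdot,0)$. Then
$K^v(x,\xi)=-\phi(x-\xi)$, and $K^w$ vanishes on the diagonal. Integrating the
first equation along $s\mapsto(x-\lambda_2s,\lambda_1s)$ up to the diagonal
gives $|\phi(x)|\le k\int_0^x|\phi|$. By Gronwall's inequality $\phi=0$. Hence
$K^v=0$, and then $K^w=0$.
\end{proof}

\section{Stability under Neural Operator Gain Kernels}\label{sec:stab}

The neural operator supplies kernels $\hat K^w,\hat K^v$, and the control law is
\[
U(t)=-g(L)\tw(L,t)+\int_0^L\bigl(\hat K^w(L,\xi)\tw(\xi,t)
+\hat K^v(L,\xi)\tv(\xi,t)\bigr)\,d\xi .
\]
The closed-loop boundary conditions are therefore
\begin{equation}\label{cl}
\tw(0,t)=-r\tv(0,t),\qquad
\tv(L,t)=\int_0^L\bigl(\hat K^w(L,\xi)\tw(\xi,t)
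+\hat K^v(L,\xi)\tv(\xi,t)\bigr)\,d\xi .
\end{equation}

\begin{definition}
The gains have \emph{accuracy} $\epsilon$ if they are measurable and
\[
|\hat K^w(L,\xi)-K^w(L,\xi)|\le\epsilon,\qquad
|\hat K^v(L,\xi)-K^v(L,\xi)|\le\epsilon\qquad(0\le\xi\le L).
\]
\end{definition}

This is weaker than the approximation of kernels and their derivatives on the
whole triangle that is assumed by \citet{zzy2024}.

\subsection{The linearized closed loop}

As usual, a solution of the linearized loop is a strong solution, of class
$C([0,\infty);H^1)\cap C^1([0,\infty);L^2)$, or a limit of strong solutions in
$L^2$, locally uniformly in time.

\begin{theorem}\label{thm:lin}
Let the gains have accuracy $\epsilon$, put $\theta=2\lambda_2t_f\epsilon$, and
let $\eta>0$ satisfy
\begin{equation}\label{cond}
\theta\,\e^{\eta t_f/2}<1 .
\end{equation}
For every initial state in $L^2$, the linearized loop \eqref{lin}, \eqref{cl}
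has a unique solution, and
\begin{equation}\label{est}
\norm{(\bar\rho,\bar v)(\cdot,t)}_2^2\le
c_1\e^{-\eta t}\norm{(\bar\rho,\bar v)(\cdot,0)}_2^2\qquad(t\ge0).
\end{equation}
One can take $c_1=C_0\,\e^{\eta t_f}(1-\theta\e^{\eta t_f/2})^{-2}$, where $C_0$
depends only on the plant.
\end{theorem}

\begin{proof}
It suffices to prove the estimate for strong solutions.

\emph{Step 1: count the vehicles.} Put
\[
n(x,t)=k\int_0^x(g\tw-\tv)\,d\xi=kv^\star\int_0^x\bar\rho\,d\xi,
\qquad \beta=\tv-n .
\]
By \eqref{lin}, vehicles are conserved:
$(g\tw-\tv)_t+(\lambda_1g\tw+\lambda_2\tv)_x=0$. The flux vanishes at the inlet,
so $n_t=-k(\lambda_1g\tw+\lambda_2\tv)$ and $n_t-\lambda_2n_x=-g\tw/\tau$. This
is the equation of $\tv$, and hence
\begin{equation}\label{tr}
\beta_t-\lambda_2\beta_x=0,\qquad \tw_t+\lambda_1\tw_x=0,\qquad
\tw(0,t)=-r\beta(0,t).
\end{equation}
By Lemma~\ref{lem:ker}, $n(L,t)$ is the integral in \eqref{cl} taken with the
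exact kernels. Thus
$|\beta(L,t)|\le\epsilon\,(\norm{\tw}_1+\norm{\tv}_1)$.

\emph{Step 2: recover the speed.} Since $n_x+kn=k(g\tw-\beta)$ and $n(0,t)=0$,
the function $n$ is the convolution of $g\tw-\beta$ with $k\e^{-kx}$. The latter
has integral at most one, so
\begin{equation}\label{inv}
\norm{\tv}_p\le\norm{\tw}_p+2\norm{\beta}_p\qquad(p=1,2).
\end{equation}
In particular, the $L^2$ norms of $(\tw,\beta)$, $(\tw,\tv)$ and
$(\bar\rho,\bar v)$ are equivalent.

\emph{Step 3: pass to one scalar function.} By \eqref{tr}, there is a function
$f$ on $[-t_f,\infty)$ with
\[
\beta(x,t)=f\Bigl(t-\frac{L-x}{\lambda_2}\Bigr),\qquad
\tw(x,t)=-rf\Bigl(t-\frac{L}{\lambda_2}-\frac{x}{\lambda_1}\Bigr).
\]
Its values at negative times record the initial state. As $x$ crosses the road,
the two arguments together sweep $[t-t_f,t]$ once. Since $r\lambda_1=\lambda_2$,
we get $\norm{\tw}_1+\norm{\beta}_1=\lambda_2\int_{t-t_f}^t|f|$. Steps 1 and 2
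now give
\begin{equation}\label{avg}
|f(t)|=|\beta(L,t)|\le2\epsilon\,(\norm{\tw}_1+\norm{\beta}_1)
=\frac{\theta}{t_f}\int_{t-t_f}^t|f(s)|\,ds\qquad(t\ge0).
\end{equation}

\emph{Step 4: read off the decay.} Let $P(t)=\norm{f}_{L^2(t-t_f,t)}$. Then
$\lambda_2P^2=\norm{\beta}_2^2+\norm{\tw}_2^2/r$, so $P$ is equivalent to the
norm of the state. By \eqref{avg} and Cauchy--Schwarz,
$|f(s)|\le\theta P(s)/\sqrt{t_f}$ for $s\ge0$. Splitting the window
$[t-t_f,t]$ at time zero gives
\[
P(t)\le\mathbf 1_{\{t<t_f\}}P(0)
+\theta\max\{P(s): s\ge0,\ t-t_f\le s\le t\}.
\]
For any $T$, the number $\Pi=\max_{0\le t\le T}\e^{\eta t/2}P(t)$ thus satisfies
$\Pi\le\e^{\eta t_f/2}(P(0)+\theta\Pi)$. By \eqref{cond} we can solve for $\Pi$,
which proves \eqref{est} and uniqueness.

\emph{Existence.} The changes of variables are reversible. The initial state
prescribes $f$ on $(-t_f,0)$, and the outlet condition takes the form
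$f(t)=\int_0^{t_f}G(s)f(t-s)\,ds$, where $|G|\le\theta/t_f$ by the bound in
\eqref{avg}. Since $\theta<1$, this is a contraction on bounded continuous
functions on $[0,\infty)$. If the initial state lies in $H^1$ and satisfies
\eqref{cl}, then $f$ has no jumps and $f'$ solves the same equation, so the
solution is strong. Such states are dense in $L^2$.
\end{proof}

\subsection{Comparison with the original decay rate}

Theorem~1 of \citet{zzy2024} asserts \eqref{est} with a constant $c_1$, written
as a quotient of unspecified positive constants, and with the rate
\begin{equation}\label{old}
\eta=\nu-\frac{2a\epsilon(2\lambda_1+(1+L)\lambda_2)}{m_1\lambda_2}
\Bigl(1+\frac1{k_1}\Bigr)-\frac{2a\epsilon}{m_1}.
\end{equation}
Their proof requires $\eta>0$ and $a>r^2+2aL\epsilon$. The constants
$\nu,k_1,m_1$ are positive, and $m_1$ is a lower bound on $[0,L]$ for their
Lyapunov weights $\e^{-\nu x/\lambda_1}/\lambda_1$ and
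$a\e^{-\nu x/\lambda_2}/\lambda_2$. The next lemma serves only to confirm that
Theorem~\ref{thm:lin} covers all these parameters.

\begin{lemma}\label{lem:rate}
Every such rate \eqref{old} satisfies \eqref{cond}.
\end{lemma}

\begin{proof}
Evaluating the weights at $x=L$ and using $a>r^2$ gives
\[
a/m_1\ge\lambda_2\max\{r\e^{\nu L/\lambda_1},\e^{\nu L/\lambda_2}\}
\ge\lambda_2\e^{\nu t_f/2}.
\]
For the last step, use the first entry if $r\ge1$ and the second otherwise.
Hence $y=(\nu-\eta)t_f\ge2a\epsilon t_f/m_1\ge\theta\e^{\nu t_f/2}$, and
$\theta\e^{\eta t_f/2}\le y\e^{-y/2}\le2/\e<1$.
\end{proof}

\subsection{The nonlinear closed loop}

For the nonlinear model, the controller uses \eqref{var} with the true flow
$\bar q=\rho v-q^\star$. A $C^1$ initial state is \emph{compatible} if it
satisfies \eqref{cl} and the time derivative of \eqref{cl}, with time
derivatives of the state computed from \eqref{arz}.

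\begin{theorem}\label{thm:nl}
Assume the hypotheses of Theorem~\ref{thm:lin}. Suppose also that $V$ is $C^2$
near $\rho^\star$ and that $\hat K^w(L,\cdot)$ and $\hat K^v(L,\cdot)$ are
$C^1$. Then there are $\delta,c_1,c_2>0$ with the following property. For every
compatible initial state with
$\norm{(\bar\rho,\bar v)(\cdot,0)}_{C^1}\le\delta$, the nonlinear loop
\eqref{arz}, \eqref{cl} has a unique global $C^1$ solution. It satisfies
\eqref{est} and
\[
\norm{(\bar\rho,\bar v)(\cdot,t)}_{C^1}\le
c_2\norm{(\bar\rho,\bar v)(\cdot,0)}_{C^1}\qquad(t\ge0).
\]
\end{theorem}

The proof is in Appendix~\ref{app}. The regularity assumptions hold in the
setting of \citet{zzy2024}, with the Greenshields relation and kernels
approximated together with their derivatives. The gain error need not be small
in $C^1$. We make no claim about nonlinear solutions whose data are small only
in $L^2$.

\section{Numerical Example}\label{sec:ex}

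The simulations of \citet{zzy2024} have $L=500$\,m, $\lambda_1=10$\,m/s and
$\lambda_2=20$\,m/s. Then $t_f=75$\,s, and the condition $\theta<1$ reads
$\epsilon<1/3000$\,m$^{-1}$. They report a maximum NO kernel error of
$1.452\times10^{-4}$, without units. If this figure is in m$^{-1}$ and bounds
the distance to the kernels of Lemma~\ref{lem:ker}, then $\theta<0.44$ and
\eqref{cond} holds with $\eta=0.02$\,s$^{-1}$. This illustrates the size of the
margin. We have not tested their trained network.

\section{Conclusion}\label{sec:con}

For the linearized ARZ model, the stability of NO-based backstepping follows
from conservation of vehicles and the averaging inequality \eqref{avg}. Any
uniform gain error below $1/(2\lambda_2t_f)$ preserves exponential stability.
The same threshold holds for the nonlinear model under the regularity and
smallness assumptions of Theorem~\ref{thm:nl}. Whether vehicle counts simplify
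the analysis of multi-class or network models remains to be studied.

\appendix
\section{Proof of Theorem~\ref{thm:nl}}\label{app}

Put $Y=(\tw,\tv)$, $z=v-V(\rho)$ and $\mu=-\rho V'(\rho)-v$. Near equilibrium,
$Y$, $(\bar\rho,\bar v)$ and $(z,\bar v)$ are related by pointwise
diffeomorphisms that fix zero. Their norms are therefore equivalent in each of
$L^2$, $C^0$ and $C^1$. The model \eqref{arz} has the diagonal form
\begin{equation}\label{diag}
v_t-\mu v_x=-z/\tau,\qquad z_t+vz_x=-z/\tau,
\end{equation}
and the inlet condition is $z=v-V(q^\star/v)$. The model can also be written as
\[
Y_t=A(x,Y)Y_x+B(x,Y),
\]
with $A,B$ of class $C^1$ and $B(x,0)=0$. Its linearization is \eqref{lin}.

In Steps 1--3, $Y$ is a $C^1$ closed-loop solution on $[0,T]$ with
$\norm{Y(t)}_{C^1}\le\delta_0$ throughout. The radius $\delta_0$ will be chosen
small. All constants are independent of $T$, of the solution, and of further
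decreases of $\delta_0$.

\medskip\noindent\emph{Step 1: the $L^2$ estimate.}
Choose $\eta'>\eta$ that still satisfies \eqref{cond}. By
Theorem~\ref{thm:lin}, the linear solution semigroup obeys
$\norm{S(t)}\le C_1\e^{-\eta't/2}$ on $L^2$. The nonlinear solution satisfies
the linear boundary conditions \eqref{cl} exactly. It solves \eqref{lin} with
the added source
\[
F=\bigl(A(x,Y)-A(x,0)\bigr)Y_x+B(x,Y)-B_Y(x,0)Y .
\]
Here $|F|\le\omega|Y|$, where $\omega\to0$ as $\delta_0\to0$. Duhamel's formula
$Y(t)=S(t)Y(0)+\int_0^tS(t-s)F(s)\,ds$ and Gronwall's inequality give, for small
$\delta_0$,
\begin{equation}\label{L2}
\norm{Y(t)}_2\le C_1\e^{(C_1\omega-\eta'/2)t}\norm{Y(0)}_2
\le C_1\e^{-\eta t/2}\norm{Y(0)}_2 .
\end{equation}
This is \eqref{est}. It remains to construct the solution and keep it in the
ball.

\medskip\noindent\emph{Step 2: the outlet speed.}
Write $\hat K=(\hat K^w,\hat K^v)(L,\cdot)$. Differentiating \eqref{cl} gives
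\[
\tv_t(L,t)=\Gamma(Y(t)),\qquad
\Gamma(Y)=\int_0^L\hat K\cdot\bigl(A(x,Y)Y_x+B(x,Y)\bigr)\,dx .
\]
For two states in the $C^1$ ball, split the difference of the principal terms as
\[
A(x,Y_1)(Y_1-Y_2)_x+\bigl(A(x,Y_1)-A(x,Y_2)\bigr)(Y_2)_x
\]
and integrate the first part by parts. This yields
\begin{equation}\label{Gam}
|\Gamma(Y_1)-\Gamma(Y_2)|\le C\norm{Y_1-Y_2}_{C^0},\qquad\Gamma(0)=0 .
\end{equation}

\medskip\noindent\emph{Step 3: the $C^1$ bound.}
Let $M_0=\norm{Y(0)}_{C^1}$, and let $M$ and $m$ be the maxima over $[0,T]$ of
$\norm{Y(t)}_{C^1}$ and $\norm{Y(t)}_{C^0}$. Recall that if $\phi,a,b$ are $C^1$
and $\phi_t+a\phi_x=b$, then $\phi_x$ has derivative $b_x-a_x\phi_x$ along
characteristics. (Integrate the equation along a characteristic and
differentiate with respect to its starting point.) Applied to \eqref{diag},
together with $k(\lambda_1+\lambda_2)=1/\tau$, this gives
\begin{align*}
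(\partial_t-\mu\partial_x)(v_x-kz)
&=\mu_xv_x+kz/\tau+k(v+\mu-\lambda_1-\lambda_2)z_x=O(m+M^2),\\
(\partial_t+v\partial_x)z_x&=-(1/\tau+v_x)z_x .
\end{align*}
For small $\delta_0$ we have $\mu\ge\lambda_2/2$, $v\ge\lambda_1/2$ and
$|v_x|\le1/\tau$.

A backward characteristic of the first equation reaches $t=0$ or $x=L$ within
time $2L/\lambda_2$. At $x=L$ we have $\mu v_x=v_t+z/\tau=O(m)$ by \eqref{Gam}.
Hence $|v_x|\le C(M_0+m+M^2)$ everywhere.

By the second equation, $|z_x|$ does not increase along its characteristics,
which start at $t=0$ or $x=0$. At $x=0$ the inlet condition gives
$z_t=O(|v_t|)$, so $vz_x=-z_t-z/\tau=O(|v_x|+m)$. Altogether,
\[
M\le C(M_0+m+M^2).
\]
For any $\gamma>0$, the interpolation inequality
$\norm{Y}_{C^0}\le\gamma\norm{Y}_{C^1}+C_\gamma\norm{Y}_2$ and \eqref{L2} give
$m\le\gamma M+C_\gamma'M_0$. Choose $\gamma$ and $\delta_0$ so that
$C(\gamma+\delta_0)\le1/2$. Then
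\begin{equation}\label{C1}
M\le C_2M_0 .
\end{equation}
By continuity, a solution with $C_2M_0<\delta_0$ never leaves the ball.

\medskip\noindent\emph{Step 4: existence and uniqueness.}
We use the standard existence theorem for prescribed boundary data.

\begin{lemma}[\citealp{lijin2001}; \citealp{li2010}, Chapter 2]\label{lem:li}
Consider a diagonal quasilinear hyperbolic system on $[0,L]$ with $C^1$
coefficients, nonzero speeds, and a $C^1$ source that vanishes at the zero
state. At each end, let the incoming variable equal a $C^1$ function of the
outgoing one, vanishing at zero, plus a given function of time. Fix $T_0>0$. If
the initial and boundary data are small enough in $C^1$ and are $C^1$-compatible
at both corners, there is a unique $C^1$ solution on $[0,L]\times[0,T_0]$. Its
$C^1$ norm is at most a constant times that of the data.
\end{lemma}

Let $Y_0$ be compatible, with $M_0=\norm{Y_0}_{C^1}$ small. For $T_1\le t_f$,
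let $\mathcal H$ be the set of $h\in C^1[0,T_1]$ such that
\[
h(0)=\tv_0(L),\qquad h'(0)=\Gamma(Y_0),\qquad\norm{h'-h'(0)}_{C^0}\le M_0 .
\]
It is complete in the metric $\norm{h_1'-h_2'}_{C^0}$. Extend each $h$ affinely
to $[0,t_f]$, and apply Lemma~\ref{lem:li} to \eqref{diag} with the inlet
condition and $\tv(L,t)=h(t)$. This gives a solution $Y_h$ whose $C^1$ norm in
$(x,t)$ is at most $CM_0$.

Subtract the equations \eqref{diag} for two such solutions. Integrate along the
characteristics of one of them, first for $v$ and then for $z$. On $[0,T_1]$ the
result is
\[
\norm{Y_{h_1}-Y_{h_2}}_{C^0}\le C\norm{h_1-h_2}_{C^0}
+CT_1\norm{Y_{h_1}-Y_{h_2}}_{C^0},
\]
and the last term is absorbed when $T_1$ is small. Now define
$\mathcal F(h)(t)=\int_0^L\hat K\cdot Y_h(x,t)\,dx$. Then
$\mathcal F(h)(0)=\tv_0(L)$ and $\mathcal F(h)'=\Gamma(Y_h)$, so \eqref{Gam}
gives
\[
\norm{\mathcal F(h)'-\Gamma(Y_0)}_{C^0}\le CT_1M_0,\qquad
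\norm{\mathcal F(h_1)'-\mathcal F(h_2)'}_{C^0}\le CT_1\norm{h_1'-h_2'}_{C^0}.
\]
Thus $\mathcal F$ is a contraction of $\mathcal H$ for some $T_1>0$ independent
of $Y_0$. Its fixed point gives a closed-loop solution on $[0,T_1]$. The same
difference estimates, applied to the outlet values of two closed-loop solutions,
give uniqueness.

The state at time $T_1$ is again compatible. If $\delta$ is small, \eqref{C1}
allows the construction to be repeated with the same $T_1$ indefinitely. The
solution is therefore global, and \eqref{L2} and \eqref{C1} hold for all
times.\qed

\begin{thebibliography}{99}\small

\bibitem[Auriol et al.(2018)]{auriol2018}
Auriol, J., Aarsnes, U.J.F., Martin, P., Di Meglio, F., 2018. Delay-robust
control design for two heterodirectional linear coupled hyperbolic PDEs.
\emph{IEEE Transactions on Automatic Control} 63. arXiv:1709.04274.

\bibitem[Aw and Rascle(2000)]{aw2000}
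Aw, A., Rascle, M., 2000. Resurrection of ``second order'' models of traffic
flow. \emph{SIAM Journal on Applied Mathematics} 60, 916--938.

\bibitem[Bhan et al.(2023)]{bhan2023}
Bhan, L., Shi, Y., Krstic, M., 2023. Neural operators for bypassing gain and
control computations in PDE backstepping. arXiv:2302.14265.

\bibitem[Coron et al.(2013)]{coron2013}
Coron, J.-M., Vazquez, R., Krstic, M., Bastin, G., 2013. Local exponential $H^2$
stabilization of a $2\times2$ quasilinear hyperbolic system using backstepping.
\emph{SIAM Journal on Control and Optimization} 51, 2005--2035.

\bibitem[Espitia et al.(2022)]{espitia2022}
Espitia, N., Auriol, J., Yu, H., Krstic, M., 2022. Traffic flow control on
cascaded roads by event-triggered output feedback. \emph{International Journal
of Robust and Nonlinear Control} 32.

\bibitem[Karafyllis and Krstic(2014)]{karafyllis2014}
Karafyllis, I., Krstic, M., 2014. On the relation of delay equations to
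first-order hyperbolic partial differential equations. \emph{ESAIM: Control,
Optimisation and Calculus of Variations} 20. arXiv:1302.1128.

\bibitem[Li(2010)]{li2010}
Li, T., 2010. \emph{Controllability and Observability for Quasilinear Hyperbolic
Systems}. AIMS Series on Applied Mathematics 3.

\bibitem[Li and Jin(2001)]{lijin2001}
Li, T., Jin, Y., 2001. Semi-global $C^1$ solution to the mixed initial-boundary
value problem for quasilinear hyperbolic systems. \emph{Chinese Annals of
Mathematics, Series B} 22, 325--336.

\bibitem[Lu et al.(2021)]{lu2021}
Lu, L., Jin, P., Pang, G., Zhang, Z., Karniadakis, G.E., 2021. Learning
nonlinear operators via DeepONet based on the universal approximation theorem of
operators. \emph{Nature Machine Intelligence} 3, 218--229.

\bibitem[Newell(1993)]{newell1993}
Newell, G.F., 1993. A simplified theory of kinematic waves in highway traffic,
part I: General theory. \emph{Transportation Research Part B} 27, 281--287.

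\bibitem[Vazquez and Krstic(2024)]{vk2024}
Vazquez, R., Krstic, M., 2024. Gain-only neural operators for PDE backstepping.
arXiv:2403.19344.

\bibitem[Vazquez et al.(2011)]{vazquez2011}
Vazquez, R., Krstic, M., Coron, J.-M., 2011. Backstepping boundary stabilization
and state estimation of a $2\times2$ linear hyperbolic system. \emph{50th IEEE
Conference on Decision and Control and European Control Conference}.

\bibitem[Wang et al.(2023)]{wang2023}
Wang, S., Diagne, M., Krstic, M., 2023. Backstepping neural operators for
$2\times2$ hyperbolic PDEs. arXiv:2312.16762.

\bibitem[Yu and Krstic(2019)]{yu2019}
Yu, H., Krstic, M., 2019. Traffic congestion control for Aw--Rascle--Zhang
model. \emph{Automatica} 100, 38--51.

\bibitem[Zhang(2002)]{zhang2002}
Zhang, H.M., 2002. A non-equilibrium traffic model devoid of gas-like behavior.
\emph{Transportation Research Part B} 36, 275--290.

\bibitem[Zhang et al.(2024)]{zzy2024}
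Zhang, Y., Zhong, R., Yu, H., 2024. Mitigating stop-and-go traffic congestion
with operator learning. arXiv:2411.05866.

\bibitem[Zhang et al.(2026)]{zhang2026}
Zhang, Y., Espitia, N., Auriol, J., Yu, H., 2026. Event-triggered gain
scheduling of $2\times2$ linear hyperbolic PDEs via neural operators (full
version). arXiv:2606.31052.

\end{thebibliography}
\end{document}
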